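\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{ass}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pro}{\mathbb P}
\newcommand{\Lm}{\mathcal L}
\newcommand{\M}{\mathcal M}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\mar}{mar}
\DeclareMathOperator{\conv}{conv}

\title{Exact Asymptotics of Adversarial Training\\ for General Attacks and Data Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exact high-dimensional analyses of adversarial training have relied on Gaussian data and on attacks confined to a norm ball. We remove both restrictions for classifiers that are linear in the trained parameters. The attack may be non-convex and data-dependent, and it may act on the input of a nonlinear feature map. Our only condition on the data and the attack is that the robust margin of each unit vector has a bounded fourth moment. When the number of parameters is proportional to the sample size, one deterministic max--min problem gives the optimal value, the law of the regularized estimator, and its standard and adversarial errors. The result follows from a theorem that covers every random convex loss that is Lipschitz in $L^4$, with no smoothness, Gaussianity or index structure. The problem reduces to two scalars for bounded attacks on the input of a Lipschitz network. For attacks by translation it has an explicit limit whose order parameters are functions of the frequency.
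\end{abstract}

\section{Introduction}

Adversarial training \cite{madry} replaces each training point by the set of its attacked versions and minimizes the worst loss over that set. With a feature map $\phi$ into $\R^n$, a loss $\Lm$ and a regularizer $R$, it solves
\begin{equation}\label{eq:at}
\min_{\theta\in\R^n}\ \frac1m\sum_{i=1}^m\ \sup_{x'\in\mathcal A(x_i,y_i)}\Lm\big(y_i\ip{\phi(x')}{\theta}\big)+R(\theta),
\end{equation}
where $\mathcal A(x,y)$ contains the inputs that the adversary can produce from $(x,y)$. Taheri, Pedarsani and Thrampoulidis \cite{tpt} computed the limiting errors of \eqref{eq:at} for $m\asymp n$, Gaussian data, $\phi(x)=x$, and $\ell_2$ or $\ell_\infty$ balls. They ended with three questions. What happens for non-Gaussian data? What happens for nonlinear feature models, where the inner maximum has no closed form? What happens for attacks other than norm balls?

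The methods that give exact asymptotics require the loss to see a sample through a bounded number of linear scores. For a norm ball this is so, because the attacked margin equals $y\ip{x}{\theta}-\varepsilon\|\theta\|_*$. It fails when an image is shifted, or when the input of a network is perturbed. The loss of one sample is then a general random convex function of $\theta$. We therefore solve the problem for general random convex functions, which treats the three questions together.

The paper makes the following contributions.

$\bullet$ We give an exact max--min formula for strongly convex regularized empirical risk minimization (ERM) with any i.i.d.\ convex losses that are Lipschitz in $L^4$. The formula determines the optimal value and the law of the minimizer, uniformly over this class. Applied to \eqref{eq:at}, it covers all data distributions, feature maps and attacks whose robust margins have bounded fourth moments. See Section \ref{sec:main}.

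$\bullet$ We evaluate the formula in two settings. One is an arbitrary attack of bounded Euclidean size on the input of a fixed Lipschitz network, with exact inner maximization (Section \ref{sec:bounded}). The other is a continuum of translations, which move a sample by a distance comparable to its length (Section \ref{sec:shift}).

$\bullet$ The proof uses no Gaussian comparison inequality. It rests on a replacement principle: two random convex losses with the same expected Moreau envelope, in a suitable metric, can be exchanged inside a large strongly convex problem. See Section \ref{sec:sketch}.

\subsection{Prior Works}

Precise analyses of adversarial training began with linear regression \cite{jsh} and binary classification \cite{tpt,js}. Structured covariances, Mahalanobis attacks and other regularizers are treated in \cite{tanner,vilucchio}, and random features regression under $\ell_2$ attacks in \cite{hj}. These works take Gaussian inputs and norm balls. Their main tools are the Convex Gaussian Min-max Theorem (CGMT) \cite{cgmt} and approximate message passing. Spatial attacks were studied empirically in \cite{engstrom}. Linear separation of randomly oriented convex sets was analyzed by the replica method in \cite{cls}.

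Outside the adversarial setting, the theory has been extended in two directions. For non-Gaussian designs there are leave-one-out analyses \cite{elk} and universality theorems \cite{ms}. Yaakoubi et al.\ \cite{yaak} extend the CGMT heuristically to concentrated designs. Zhang et al.\ \cite{zhang} give a surrogate problem for non-Gaussian ERM with a convex penalty, and our Theorem \ref{thm:two} without an attack is a statement of that kind. For losses of several scores, there are results for Gaussian data and a fixed number of indices \cite{ams}, a CGMT for matrix variables \cite{mcgmt}, and a CGMT under dependence with applications to data augmentation \cite{mha}. To our knowledge, no exact characterization was available for general convex losses, where the existing theory gives upper and lower bounds \cite{ssss}.

Our proof borrows from several sources. Exchanging samples one at a time is Lindeberg's method, used for such problems in \cite{km,ms}. Choosing each replacement according to the current system follows the adaptive interpolation of Barbier and Macris \cite{bm}. That an added sample costs a Moreau envelope is the basis of \cite{elk}; see \cite{bellec} for leave-one-out analysis with general convex penalties. We also use the second-order Stein identity \cite{bz}. The new steps are a cavity lemma for arbitrary convex losses and two choices of replacement that yield matching bounds.

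\subsection*{Notation}
We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_{\rm nuc}$ for the operator and nuclear norms. The set of symmetric matrices with $aI\preceq Q\preceq bI$ is $[aI,bI]$. The Wasserstein-1 distance between laws on $(\R^n,|\cdot|)$ is $W_1$. For convex $f$, we write $f^*$ for its conjugate and $D_f$ for the closure of $\{f^*<\infty\}$, which contains all subgradients of $f$. The scalar Moreau envelope is $\M_\Lm(t;\kappa)=\min_v\{\Lm(t+\sqrt\kappa v)+v^2/2\}$. The vector $h\sim\mathcal N(0,I_n)$ is independent of everything else.

\section{Problem Formulation}

\subsection{Data and Attack Model}
The pairs $(x_i,y_i)$, with $y_i\in\{\pm1\}$, are i.i.d. The data, the features and the attack enter only through the random set
\[
A=\overline{\{y\,\phi(x'):x'\in\mathcal A(x,y)\}}\subset\R^n,
\]
which we take to be nonempty and measurable. The \emph{robust margin} of $\theta$ is $\mar_A(\theta)=\inf_{a\in A}\ip a\theta$.

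\begin{ass}\label{ass:A}
For every unit vector $u$, $\ \E\sup_{a\in A}\ip au^4\le K^4$.
\end{ass}

Since $\sup_{a\in A}|\ip au|=\max\{|\mar_A(u)|,|\mar_A(-u)|\}$, this says that robust margins of unit vectors are bounded in $L^4$.

\subsection{Asymptotic Regime}
We fix $K\ge1$ and $r>0$, and let $m\to\infty$ with $n\le Km$. The law of $A$ and the regularizer may change with $m$ in any way. When $m/n$ converges, we call its limit $\delta$.

\subsection{Robust Learning}
The loss $\Lm$ is convex, non-increasing and $1$-Lipschitz, as are the hinge and logistic losses. Remark \ref{rem:loss} treats losses of faster growth. The regularizer is $R(\theta)=r|\theta|^2+R_0(\theta)$, where $R_0:\R^n\to[0,\infty]$ is closed and convex with $R_0(0)=0$. Putting $f(\theta)=\Lm(\mar_A(\theta))$ turns \eqref{eq:at} into
\begin{equation}\label{eq:erm}
\widehat V=\min_{\theta\in\R^n}\ \frac1m\sum_{i=1}^m f_i(\theta)+R(\theta),
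\end{equation}
where $f_1,\dots,f_m$ are i.i.d.\ copies of $f$. We call the minimizer $\widehat\theta$. Assumption \ref{ass:A} implies the following condition, which is all that the main theorem uses.

\begin{ass}\label{ass:f}
The random function $f:\R^n\to\R$ is convex, $f(0)$ is deterministic, and
$\E|f(\theta)-f(\theta')|^4\le K^4|\theta-\theta'|^4$ for all $\theta,\theta'$.
\end{ass}

The condition on $f(0)$ is a normalization, since subtracting $f(0)$ does not change $\widehat\theta$.

A test attack, possibly different from the training attack, defines a set $A'$ for a fresh sample. The \emph{adversarial error} is $\mathcal E_{A'}(\theta)=\Pro_{A'}(\mar_{A'}(\theta)\le0)$. The \emph{standard error} is the case $A'=\{y\phi(x)\}$.

\section{Asymptotics for Adversarial Training with General Perturbations}\label{sec:main}

For a matrix $Q\succeq0$, define the envelope
\begin{equation}\label{eq:env}
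\M_f(\theta;Q)=\min_{v\in\R^n}\Big\{f\Big(\theta+\frac{Q^{1/2}v}{\sqrt m}\Big)+\frac{|v|^2}2\Big\}
=\max_{g\in D_f}\Big\{\ip g\theta-f^*(g)-\frac{g^\top Qg}{2m}\Big\}.
\end{equation}
The second equality is Fenchel duality. We introduce the deterministic problem
\begin{equation}\label{eq:maxmin}
V=\max_{C\in[0,2K^2I]}\ \min_{Q\in[0,I/r]}\ \Phi(Q,C),
\end{equation}
where
\begin{equation}\label{eq:Phi}
\Phi(Q,C)=\E_h\min_{\theta\in\R^n}\Big\{R(\theta)+\E_f\M_f(\theta;Q)-\frac{\ip{C^{1/2}h}{\theta}}{\sqrt m}\Big\}+\frac{\tr(QC)}{2m}.
\end{equation}
Let $\theta_{Q,C}(h)$ be the minimizer inside \eqref{eq:Phi}. For $\eta\in[0,1]$, call a feasible pair $(Q,C)$ an \emph{$\eta$-solution} if
\[
\min_{Q'}\Phi(Q',C)\ge V-\eta\qquad\text{and}\qquad\Phi(Q,C)\le\min_{Q'}\Phi(Q',C)+\eta .
\]
The function $\Phi$ is continuous, so $0$-solutions exist.

\begin{theorem}\label{thm:main}
There are a constant $c$ and a sequence $\epsilon_m\to0$, depending only on $K$ and $r$, such that the following hold under Assumption \ref{ass:f} for all large $m$.
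\begin{enumerate}
\item[(a)] $\E|\widehat V-V|\le\epsilon_m$.
\item[(b)] For every $\eta$-solution $(Q,C)$ and every $1$-Lipschitz $\psi:\R^n\to\R$,
\[
W_1\big(\widehat\theta,\theta_{Q,C}(h)\big)\le c\sqrt\eta+\epsilon_m,\qquad
\E\big|\psi(\widehat\theta)-\E\psi(\theta_{Q,C}(h))\big|\le c\sqrt\eta+\epsilon_m .
\]
\item[(c)] The maximum in \eqref{eq:maxmin} is attained up to $\epsilon_m$ by a matrix $C=\E[gg^\top]$, where $g$ is a random vector coupled to $f$ with $g\in D_f$ almost surely.
\end{enumerate}
\end{theorem}

A finite training set thus has two effects on the population problem. It adds a Gaussian force with covariance $C/m$, and it smooths the loss in the metric of $Q$. One may think of $C$ as the second moment of the training gradients, and of $Q$ as the mean response of $\widehat\theta$ to a force. The theorem does not assume that \eqref{eq:maxmin} has a unique solution. It shows that all solutions give asymptotically the same prediction.

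\begin{corollary}\label{cor:err}
Let the training and test attacks satisfy Assumption \ref{ass:A}. Let $(Q,C)$ be an $o(1)$-solution, and put $Y=\mar_{A'}(\theta_{Q,C}(h))$. For each $t>0$, with probability tending to one,
\[
\Pro(Y\le-t)-t\ \le\ \mathcal E_{A'}(\widehat\theta)\ \le\ \Pro(Y\le t)+t .
\]
In particular, $\mathcal E_{A'}(\widehat\theta)-\Pro(Y\le0)\to0$ in probability if $\lim_{t\downarrow0}\limsup_m\Pro(|Y|\le t)=0$. If $R_0=0$, the robust training loss is $V-r\E|\theta_{Q,C}(h)|^2+o_P(1)$.
\end{corollary}

\begin{proof}
For Lipschitz $\chi:\R\to\R$, the map $\theta\mapsto\E\chi(\mar_{A'}(\theta))$ is $K\operatorname{Lip}(\chi)$-Lipschitz. Apply (b) with the two ramps of width $t$ that enclose $\mathbf 1_{(-\infty,0]}$. For the last claim, use (a), and (b) with $\psi=|\cdot|$. Here $\Var|\theta_{Q,C}(h)|=O(1/m)$, because $\theta_{Q,C}$ is $O(m^{-1/2})$-Lipschitz.
\end{proof}

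\subsection{Proof Sketch}\label{sec:sketch}
Appendix \ref{app:main} contains the full proof. It has three parts.

\paragraph{Adding one sample.} We tilt the objective by a small Gaussian force, and let $Q$ be the mean derivative of the minimizer with respect to that force. The derivative itself need not be close to $Q$. However, a new sample probes it only through quadratic forms in its own subgradients, and these forms concentrate by the fourth-moment condition. The same condition bounds the Gaussian width of $D_f$, which makes the concentration uniform over $D_f$. By duality, the new sample raises the minimum by its envelope $\M_f(\cdot\,;Q)$.

\paragraph{Replacing all samples.} We can therefore exchange $f$ for the deterministic function $\E\M_f(\cdot\,;Q)$, plus a Gaussian linear term and a compensating constant. The covariance of the linear term is ours to choose. Repeating this $m$ times produces responses $Q_1,\dots,Q_m$, which we never need to identify.

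\paragraph{Two choices of covariance.} A constant covariance gives the lower bound, because the envelope is convex in $Q$. A covariance of the form $Q_k^{-1}SQ_k^{-1}$, for a suitable fixed $S$, makes all terms containing $Q_k$ cancel and gives the upper bound. Applying the lower bound to a perturbed regularizer then identifies the law of $\widehat\theta$.

\section{Asymptotics for Adversarial Training with Bounded Perturbations}\label{sec:bounded}

Suppose that there are a random vector $a_0$ and a nonzero matrix $\Sigma\in[0,K^2I]$ such that
\begin{equation}\label{eq:conc}
\E\sup_{a\in A}|a-a_0|^2=o(m),\qquad \sup_{\|B\|\le1}\E\big|a_0^\top Ba_0-\tr(B\Sigma)\big|=o(m).
\end{equation}
Then the two matrices reduce to two scalars. Consider
\begin{equation}\label{eq:two}
\max_{0\le\beta\le1}\ \min_{0\le\kappa\le\frac{\tr\Sigma}{rm}}\ \E_h\min_\theta\Big\{R(\theta)+\E_A\M_\Lm\big(\mar_A(\theta);\kappa\big)-\frac{\beta\ip{\Sigma^{1/2}h}\theta}{\sqrt m}\Big\}+\frac{\kappa\beta^2}2 .
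\end{equation}

\begin{theorem}\label{thm:two}
Under Assumption \ref{ass:A} and \eqref{eq:conc}, the value of \eqref{eq:two} is $V+o(1)$. Let $\beta$ be a maximizer, and let $\kappa$ be a minimizer for that $\beta$. Then Theorem \ref{thm:main}(b), with error $o(1)$, and Corollary \ref{cor:err} hold with the inner minimizer of \eqref{eq:two} in place of $\theta_{Q,C}(h)$.
\end{theorem}

Here is the main example. Let $z$ be Gaussian with covariance of bounded norm. Let $\phi$ have a bounded Lipschitz constant and bounded $|\E\phi(z)|$. Let all attacked inputs lie within a bounded Euclidean distance of $z$. Take $a_0=y\phi(z)$ and $\Sigma=\E\phi(z)\phi(z)^\top$. Then $\sup_{a\in A}|a-a_0|$ is bounded. Gaussian concentration gives Assumption \ref{ass:A} and bounds $\|\Sigma\|$, and the Poincar\'e inequality gives $\Var(a_0^\top Ba_0)=O(n)$. Hence \eqref{eq:conc} holds, whatever the labels and the shape of the attack.

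This example includes centered random-feature models. It includes any fixed centered network of bounded depth with Lipschitz activations and weights of bounded operator norm. It also includes both data models of \cite{tpt}, where $z$ is the covariate in the generalized linear model and the noise in the Gaussian mixture.

As a check, take isotropic data, $\phi(x)=x$, $R_0=0$ and an $\ell_2$ attack. The law of the margin then depends only on the component $\mu$ of $\theta$ along the signal and on the norm $\alpha$ of the remainder. The Gaussian term becomes $-\alpha\beta/\sqrt\delta$. Setting $\kappa=\tau/\beta$ gives the isotropic $\ell_2$ objective of \cite{tpt}.

\section{Asymptotics for Adversarial Training with Translations}\label{sec:shift}

Let $n=2N$, and identify $\R^n$ with a space $\mathbb C^N$ of Fourier coefficients, so that $\ip ab=\operatorname{Re}\sum_ja_j\bar b_j$. Translation by $t$ acts by $(S_tx)_j=e^{it\omega_j}x_j$, where $\omega_j=j/N$. The data follow the Gaussian mixture $yx\sim\mathcal N(\theta^\star,I_n)$, with $\theta^\star_j=\vartheta(\omega_j)/\sqrt N$ for a continuous function $\vartheta$ on $[0,1]$. The adversary chooses any $S_tx$ with $t$ in a nonempty compact set $\mathcal T\subset[-\varepsilon,\varepsilon]$. We take $\phi(x)=x$, $R_0=0$ and $m/n\to\delta\in(0,\infty)$. In general this attack moves $x$ by order $\sqrt n$, so \eqref{eq:conc} fails.

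For a complex function $\mu$ and a nonnegative function $\alpha$ in $L^2[0,1]$, let $X_{\mu,\alpha}$ be the Gaussian process with
\[
\E X(t)=\operatorname{Re}\int_0^1e^{it\omega}\vartheta\bar\mu\,d\omega,\qquad
\operatorname{Cov}\big(X(t),X(t')\big)=\int_0^1\cos((t-t')\omega)\,(|\mu|^2+\alpha^2)\,d\omega .
\]
Let $\nu$ range over nonnegative measures on $\mathcal T$ of mass at most one, and put $\hat\nu(\omega)=\int e^{it\omega}d\nu(t)$. For measurable functions $0\le\beta\le1$ and $0\le q\le1/r$ on $[0,1]$, define
\begin{align*}
\mathcal J(\beta;q,\mu,\alpha)={}&\int_0^1\Big(r|\mu|^2+r\alpha^2-\frac{\alpha\beta}{\sqrt\delta}+\frac{q\beta^2}{2\delta}\Big)d\omega\\
&+\E\max_\nu\Big\{-\int X_{\mu,\alpha}\,d\nu-\Lm^*(-\nu(\mathcal T))-\frac1{2\delta}\int_0^1q|\hat\nu|^2d\omega\Big\}.
\end{align*}
Put $V_\infty=\sup_\beta\inf_{q,\mu,\alpha}\mathcal J$, and define $\eta$-solutions as before.

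\begin{theorem}\label{thm:shift}
In this model $\E|\widehat V-V_\infty|\to0$. Let $(\beta;q,\mu,\alpha)$ be an $\eta$-solution, and let $\chi:C[-\varepsilon,\varepsilon]\to\R$ be $1$-Lipschitz for the supremum norm. Then
\[
\limsup_{n\to\infty}\ \E\Big|\E_{x,y}\,\chi\big(t\mapsto y\ip{S_tx}{\widehat\theta}\big)-\E\chi(X_{\mu,\alpha})\Big|\le c\sqrt\eta ,
\]
where $c$ depends only on $r,\delta,\varepsilon$ and $\vartheta$.
\end{theorem}

The standard test margin therefore behaves as $X_{\mu,\alpha}(0)$. The robust margin against any set $\mathcal T'\subset[-\varepsilon,\varepsilon]$ of test translations behaves as $\inf_{\mathcal T'}X_{\mu,\alpha}$.

\section{Further Discussion}

\begin{remark}[Losses of faster growth]\label{rem:loss}
Let $\Lm\ge0$ be finite, convex and non-increasing. Suppose that the variables $\Lm(\mar_A(\theta))$ are uniformly integrable over $m$ and over the ball $r|\theta|^2\le\Lm(0)$. This holds for the squared hinge loss, and for the exponential loss with uniformly sub-Gaussian margins. Theorem \ref{thm:main} applies to the $M$-Lipschitz loss $\Lm_M(t)=\inf_u\{\Lm(u)+M|t-u|\}$. We claim that the corresponding value and minimizer satisfy
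\[
r\E|\widehat\theta-\widehat\theta_M|^2\le\E(\widehat V-\widehat V_M)\le\sup_{r|\theta|^2\le\Lm(0)}\E(\Lm-\Lm_M)(\mar_A(\theta)).
\]
The right side tends to zero as $M\to\infty$, uniformly in $m$. So the predictions for $\Lm$ are the limits of those for $\Lm_M$.

The first inequality follows from strong convexity and $\Lm_M\le\Lm$. For the second, change the losses one at a time. All minimizers involved lie in the ball. Let $\theta_0$ be the minimizer without sample $i$, and $\theta_1$ the minimizer when that sample has loss $\Lm_M$. We have $\mar_{A_i}(\theta_1)\ge\mar_{A_i}(\theta_0)$, since otherwise $\theta_0$ would have a smaller objective than $\theta_1$. The function $\Lm-\Lm_M$ is non-increasing. Thus the change at sample $i$ costs at most $(\Lm-\Lm_M)(\mar_{A_i}(\theta_0))/m$, and $\theta_0$ is independent of $A_i$.
\end{remark}

\begin{remark}[Two moments are not enough]
Take $m=n$, $R=|\theta|^2/2$ and $f(\theta)=\pm\sqrt n\,\theta_j$, with a uniform sign and a uniform index $j$. This loss is $1$-Lipschitz in $L^2$. Here $\min_Q\Phi(Q,C)=-(\tr C+2\tr(I-C)_+)/(2n)$, so \eqref{eq:maxmin} gives $C=I$ and predicts $h/\sqrt n$. But $\widehat\theta$ lies in the lattice $n^{-1/2}\mathbb Z^n$, whose distance from $h/\sqrt n$ tends to a positive constant. Theorem \ref{thm:main} is therefore false with $L^2$ in place of $L^4$.
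\end{remark}

\section{Conclusions and Future Directions}

We characterized regularized adversarial training in the proportional regime under a single moment condition on the robust margin. The same formula applies to any other convex ERM problem that satisfies Assumption \ref{ass:f}. In full generality its order parameters are matrices, and they reduce to scalars or functions when the model has more structure.

Several problems remain. Our argument requires $r>0$, so it does not decide exact robust separability. It gives no polynomial rate for $\epsilon_m$. We do not know the weakest sufficient moment condition between $L^2$ and $L^4$. Finally, training the feature map destroys the convexity on which the proof rests.

\appendix

\section{Asymptotic Analysis for General Convex Losses (Proof of Theorem \ref{thm:main})}\label{app:main}

Besides the Efron--Stein and Gaussian Poincar\'e inequalities, we use two standard results.

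\emph{Sudakov's inequality} \cite{blm}. If $\E\sup_{g\in D}\ip gh\le w$, then every $\xi$-separated subset of $D$ has at most $\exp(c_0w^2/\xi^2)$ points, where $c_0$ is absolute.

\emph{The second-order Stein identity} \cite{bz}. If $v:\R^n\to\R^n$ is Lipschitz, then
\begin{equation}\label{eq:stein}
\E\big(\ip h{v(h)}-\operatorname{div}v(h)\big)^2=\E|v(h)|^2+\E\tr\big((\nabla v(h))^2\big).
\end{equation}

\subsection{Normalization and Basic Estimates}

The support function of $D_f$ is $u\mapsto\lim_{t\to\infty}(f(tu)-f(0))/t$ \cite[Theorem 13.3]{rock}. Put $\sigma_f(u)=\sup_{g\in D_f}|\ip gu|$. Fatou's lemma at $\pm u$ gives $\E\sigma_f(u)^4\le2K^4|u|^4$. Thus $D_f$ is almost surely compact, and $|f(\theta)-f(\theta')|\le\sigma_f(\theta-\theta')$.

In this appendix we multiply all objectives by $m$, use $\sqrt{2rm}\,\theta$ as the variable, and replace $(Q,C)$ by $(2rQ,C/(2r))$. We keep the same letters. Now $R-|\cdot|^2/2$ is closed, convex, nonnegative and zero at $0$, and
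\begin{gather*}
\widehat V=\min\Big\{R+\sum_if_i\Big\},\qquad
\M_f(\theta;Q)=\max_{g\in D_f}\Big\{\ip g\theta-f^*(g)-\frac{g^\top Qg}2\Big\},\qquad F_Q=\E\M_f(\cdot\,;Q),\\
\Psi(Q,C)=\E\min_\theta\big\{R(\theta)+mF_Q(\theta)-\ip{C^{1/2}h}\theta\big\},\qquad\Phi(Q,C)=\Psi(Q,C)+\tfrac12\tr(QC).
\end{gather*}
The feasible sets become $Q\in[0,2I]$ and $C\in[0,bI]$, where $b=K^2/r$. We must prove errors $o(m)$ for values and $o(\sqrt m)$ for distances.

Call a finite random convex function $e$ \emph{$\lambda$-regular} if $e(0)$ is deterministic and $\E\sigma_e(u)^4\le\lambda^4|u|^4/m^2$ for all $u$. Our $f$ is $\sqrt b$-regular. Constants $c$, and all $o(\cdot)$ terms, depend only on $K$, $r$ and any parameter $\lambda$ in force.

For $\lambda$-regular $e$, put $\rho_e=\max_{g\in D_e}|g|$ and $w_e=\E_h\sigma_e(h)$. Since $\E|\ip gh|\ge|g|/2$ and $\E|h|^4\le3n^2$, we have
\begin{equation}\label{eq:width}
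\rho_e\le2w_e,\qquad\E w_e^4\le3\lambda^4K^2 .
\end{equation}

The envelope is a maximum of affine functions of $(\theta,Q)$. Hence $F_Q(\theta)$ is jointly convex, and
\begin{equation}\label{eq:Flip}
|F_Q(\theta)-F_{Q'}(\theta')|\le\sqrt{b/m}\,|\theta-\theta'|+c\|Q-Q'\|.
\end{equation}
If $Q\succ0$, the maximizer $\gamma$ in the envelope is unique, is continuous in $(\theta,Q)$, and equals $\nabla_\theta\M_f(\theta;Q)$. Moreover,
\begin{equation}\label{eq:prox}
\M_f(\theta;Q)=\min_d\big\{f(\theta+d)+\tfrac12d^\top Q^{-1}d\big\}=f(\theta-Q\gamma)+\tfrac12\gamma^\top Q\gamma .
\end{equation}

The conjugate of $R+mF_Q$ is convex with a $1$-Lipschitz gradient. Adding an independent Gaussian vector therefore shows that
\begin{equation}\label{eq:Cmono}
0\le\Psi(Q,C)-\Psi(Q,C+\Delta)\le\tfrac12\tr\Delta\qquad(\Delta\succeq0).
\end{equation}
Comparing both $C$ and $C'$ with $C+(C'-C)_+$, we get, for $Q\in[0,2I]$,
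\begin{equation}\label{eq:Clip}
|\Phi(Q,C)-\Phi(Q,C')|\le2\|C-C'\|_{\rm nuc}.
\end{equation}
Together with \eqref{eq:Flip}, this shows that $\Phi$ is continuous.

Finally, call a deterministic closed proper function $P$ \emph{$\lambda$-admissible} if $P-|\cdot|^2/4$ is convex and the minimizer of $P$ has norm at most $\lambda\sqrt m$.

\subsection{Adding One Sample}

\begin{lemma}\label{lem:cavity}
Let $P$ be $\lambda$-admissible, and let $e_1,\dots,e_k$, $k\le m$, be independent and $\lambda$-regular. Put $G=P+\sum_ie_i$. Let $s\in(0,1]$, let $Z\sim\mathcal N(0,I_n)$ be independent of $G$, and let $\theta_0$ minimize $G-s\ip Z\cdot$. There is a deterministic $Q\in[0,2I]$ such that every $\lambda$-regular $e$ independent of $(G,Z)$ satisfies
\[
\E\Big|\min\{G+e-s\ip Z\cdot\}-\min\{G-s\ip Z\cdot\}-\M_e(\theta_0;Q)\Big|\le\epsilon_m(s).
\]
Here $\epsilon_m(s)$ depends only on $m,s,\lambda,K$, and it tends to zero as $m\to\infty$.
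\end{lemma}

\begin{proof}
The conjugate $U=G^*$ is convex with a $2$-Lipschitz gradient, and $\theta_0=\nabla U(sZ)$. The Hessian $H=\nabla^2U(sZ)\in[0,2I]$ exists almost surely. We take $Q=\E H$.

\emph{Step 1: the value concentrates.} Let $p$ minimize $P$, and choose $g_i\in\partial e_i(p)$ as a measurable function of $e_i$. Then $p=\nabla U(\sum_ig_i)$. Since $|\E g_i|\le\lambda/\sqrt m$, independence and \eqref{eq:width} give $\E|\sum_ig_i|^2\le cm$. Therefore
\begin{equation}\label{eq:norm}
\E|\nabla U(TZ)|^2\le cm\qquad\text{for every deterministic matrix $T$ with }\|T\|\le2 .
\end{equation}
Let $U_i$ be the conjugate obtained when $e_i$ is replaced by the constant $e_i(0)$, and put $\theta_i=\nabla U_i(TZ)$. Strong convexity and the identity $\min_{x\ge0}(x^2/4-\rho x)=-\rho^2$ give
\[
|U(TZ)-U_i(TZ)|\le\sigma_{e_i}(\theta_i)+\rho_{e_i}^2 .
\]
The vector $\theta_i$ is independent of $e_i$ and satisfies \eqref{eq:norm}. So the right side has second moment at most $c$. We apply the Efron--Stein inequality to the independent inputs $Z,e_1,\dots,e_k$, and bound the term for $Z$ by the Poincar\'e inequality and \eqref{eq:norm}. This gives
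\begin{equation}\label{eq:varU}
\Var U(TZ)\le cm .
\end{equation}

\emph{Step 2: traces of the Hessian concentrate.} Let $B$ be symmetric with $\|B\|\le1$. For $0<t\le1$,
\[
0\le U(sZ+tBZ)-U(sZ)-t\ip Z{B\theta_0}\le t^2|Z|^2 .
\]
By \eqref{eq:varU}, the standard deviation of $\ip Z{B\theta_0}$ is at most $c\sqrt m/t+ctm$. We take $t=m^{-1/4}$. Conditionally on $G$, apply \eqref{eq:stein} to $v(Z)=B\nabla U(sZ)$, whose divergence is $s\tr(BH)$. With \eqref{eq:norm}, this yields $\E(\ip Z{B\theta_0}-s\tr(BH))^2\le cm$. Hence
\begin{equation}\label{eq:varH}
\Var\tr(BH)\le cs^{-2}m^{3/2}.
\end{equation}

\emph{Step 3: one subgradient.} Let $a\in D_e\cup\{0\}$ be a measurable function of $e$ with $|a|\le M$. Write $\widetilde H=H-Q$, and let $a'$ and $\widetilde H'$ be independent copies of $a$ and $\widetilde H$. Since $a$ is independent of $\widetilde H$, the Cauchy--Schwarz inequality for tensors of order four gives
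\[
\E(a^\top\widetilde Ha)^2=\big\langle\E a^{\otimes4},\E\widetilde H^{\otimes2}\big\rangle
\le\big(\E\ip a{a'}^4\big)^{1/2}\big(\E[\tr(\widetilde H\widetilde H')]^2\big)^{1/2}.
\]
Conditioning on $a'$ bounds the first factor by $\lambda^2M^2/m$. Conditioning on $\widetilde H'$, which has norm at most $2$, and using \eqref{eq:varH} bounds the second by $cm^{3/4}/s$. So
\begin{equation}\label{eq:quad}
\E(a^\top\widetilde Ha)^2\le cM^2s^{-1}m^{-1/4}.
\end{equation}

Define the remainder
\[
\mathcal R(g)=U(sZ-g)-U(sZ)+\ip g{\theta_0}-\tfrac12g^\top Qg .
\]
By Rademacher's and Fubini's theorems, almost surely
\[
\mathcal R(a)=\int_0^1(1-t)\,a^\top\big(\nabla^2U(sZ-ta)-Q\big)a\,dt .
\]
Given $G$ and $a$, the density of the law of $sZ-ta$ relative to that of $sZ$ has second moment at most $\exp(M^2/s^2)$. Cauchy--Schwarz and \eqref{eq:quad} now give
\begin{equation}\label{eq:one}
\E|\mathcal R(a)|\le cMs^{-1/2}\exp\big(M^2/(2s^2)\big)\,m^{-1/8}.
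\end{equation}

\emph{Step 4: all subgradients.} For every $g$ we have $|\mathcal R(g)|\le|g|^2$ and $|\nabla\mathcal R(g)|\le4|g|$. Let $M\ge1$. On the event $\{w_e\le M/2\}$, the set $D_e$ lies in the ball of radius $M$. By Sudakov's inequality it contains an $M^{-3}$-net with at most $\exp(cM^8)$ points. We choose these points as measurable functions of $e$, with repetitions allowed, and set them to zero off the event. By \eqref{eq:width}, $\E[\rho_e^2\mathbf 1\{w_e>M/2\}]\le c/M^2$. Summing \eqref{eq:one} over the net gives
\[
\E\sup_{g\in D_e}|\mathcal R(g)|\le\frac c{M^2}+cMs^{-1/2}\exp\Big(cM^8+\frac{M^2}{2s^2}\Big)m^{-1/8}.
\]
Let $\epsilon_m(s)$ be the infimum of the right side over $M\ge1$. It tends to zero.

\emph{Step 5: duality.} Since $e$ is finite everywhere, Fenchel duality shows that the difference of the two minima in the statement equals
\[
\max_{g}\{-e^*(g)-U(sZ-g)\}+U(sZ)=\max_{g\in D_e}\big\{\ip g{\theta_0}-e^*(g)-\tfrac12g^\top Qg-\mathcal R(g)\big\}.
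\]
This is within $\sup_{D_e}|\mathcal R|$ of $\M_e(\theta_0;Q)$.
\end{proof}

\subsection{Replacing All Samples}

\begin{lemma}\label{lem:replace}
Let $P$ be $\lambda$-admissible, and let $\Gamma:[0,2I]\to[0,\lambda I]$ be any map. There are deterministic matrices $Q_1,\dots,Q_m\in[0,2I]$ with the following property. Put $C_k=\Gamma(Q_k)$, let $\xi_k\sim\mathcal N(0,C_k/m)$ be independent, and define
\[
e_k(\theta)=F_{Q_k}(\theta)-\ip{\xi_k}\theta+\frac{\tr(Q_kC_k)}{2m}.
\]
Then $\ \E\min\{P+\sum_kf_k\}=\E\min\{P+\sum_ke_k\}+o(m)$.
\end{lemma}

\begin{proof}
By \eqref{eq:Flip}, every function of the form $e_k$ is $c$-regular. Fix $s\in(0,1]$. We define $Q_m,Q_{m-1},\dots,Q_1$ in this order. Given $e_{k+1},\dots,e_m$, let $Q_k$ be the matrix that Lemma \ref{lem:cavity} assigns to
\[
G_k=P+\sum_{i<k}f_i+\sum_{i>k}e_i .
\]
Then define $e_k$ with a fresh Gaussian vector $\xi_k$. The matrices are deterministic, so all the functions $f_i$ and $e_i$ are independent.

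Every point of $D_{e_k}$ is within $\sqrt{b/m}$ of $-\xi_k$. Therefore, uniformly in $\theta$,
\[
\big|\M_{e_k}(\theta;Q_k)-e_k(\theta)+\tfrac12\xi_k^\top Q_k\xi_k\big|\le c(1+|\xi_k|)/\sqrt m .
\]
Taking expectations gives
\[
\E\M_{e_k}(\theta;Q_k)=F_{Q_k}(\theta)+O(m^{-1/2})=\E\M_{f_k}(\theta;Q_k)+O(m^{-1/2}).
\]
We apply Lemma \ref{lem:cavity} to $G_k$ twice, with $e=f_k$ and with $e=e_k$. It shows that
\[
\big|\E\min\{G_k+f_k-s\ip Z\cdot\}-\E\min\{G_k+e_k-s\ip Z\cdot\}\big|\le2\epsilon_m(s)+cm^{-1/2}.
\]
These differences telescope, because $G_k+e_k=G_{k-1}+f_{k-1}$. Removing the tilt at either end costs at most $s^2n$, since $0\le\E_ZU(sZ)-U(0)\le s^2n$ for convex $U$ with a $2$-Lipschitz gradient. The total error is at most $2m\epsilon_m(s)+c\sqrt m+2s^2n$. This is $o(m)$ if $s\to0$ slowly enough.
\end{proof}

Take $\Gamma\equiv C$ for some $C\in[0,bI]$, and put $\bar Q=m^{-1}\sum_kQ_k$. Convexity gives $\sum_kF_{Q_k}\ge mF_{\bar Q}$, and $\sum_k\xi_k$ has the law of $C^{1/2}h$. We obtain the lower bound
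\begin{equation}\label{eq:lower}
\E\min\Big\{P+\sum_if_i\Big\}\ge\min_{Q\in[0,2I]}\Big[\E\min_\theta\big\{P(\theta)+mF_Q(\theta)-\ip{C^{1/2}h}\theta\big\}+\tfrac12\tr(QC)\Big]-o(m).
\end{equation}
Taking $P=R$ and maximizing over $C$ gives $\E\widehat V\ge V-o(m)$.

\subsection{The Matching Upper Bound}

\begin{lemma}\label{lem:upper}
There is a random vector $\gamma\in D_f$ such that $C=m\E[\gamma\gamma^\top]$ lies in $[0,bI]$ and
\[
\E\widehat V\le\inf_{Q'\succeq0}\Phi(Q',C)+o(m).
\]
\end{lemma}

\begin{proof}
Fix $\tau\in(0,1)$. In this proof the constants $c$ do not depend on $\tau$.

\emph{Step 1: a fixed point.} For $Q\in[\tau I,(1+\tau)I]$ and $C\in[0,bI]$, put $C_\tau=C+\tau I$. Let $\zeta\sim\mathcal N(0,C_\tau)$ be independent of $f$, and define
\[
\Theta(\zeta)=\arg\min_\theta\{R(\theta)+mF_Q(\theta)-\ip\zeta\theta\},\qquad
\gamma=\nabla_\theta\M_f(\Theta;Q),\qquad J=\E\nabla\Theta(\zeta).
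\]
The map $\Theta$ is the $1$-Lipschitz gradient of a convex function, so $J\in[0,I]$. Gaussian integration by parts gives
\begin{equation}\label{eq:ibp}
\E[\Theta\zeta^\top]=JC_\tau .
\end{equation}
Regularity of $f$ gives $m\E[\gamma\gamma^\top]\in[0,bI]$. By \eqref{eq:Flip} and strong convexity, $\Theta$ is continuous in $(Q,\zeta)$. Also $|\Theta|\le|\zeta|+\sqrt{bm}$ and $|\gamma|\le\rho_f$. By \eqref{eq:ibp} and dominated convergence, the map $(Q,C)\mapsto(J+\tau I,\ m\E[\gamma\gamma^\top])$ is continuous. Brouwer's theorem provides a pair with
\begin{equation}\label{eq:fp}
Q=J+\tau I,\qquad C=m\E[\gamma\gamma^\top].
\end{equation}
We fix this pair and put $v=\Psi(Q,C_\tau)+\frac12\tr(QC)$.

\emph{Step 2: $v\le\Phi(Q',C)$ for every $Q'\succeq0$.} Using $\gamma$ as a trial point in the envelope gives, for every $\theta$,
\[
F_{Q'}(\theta)\ge F_Q(\Theta)+\ip{\E_f\gamma}{\theta-\Theta}-\tfrac12\E_f\,\gamma^\top(Q'-Q)\gamma .
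\]
Since $\E_f\gamma=\nabla F_Q(\Theta)$, the point $\Theta$ also minimizes $R(\theta)+\ip{m\E_f\gamma-\zeta}\theta$. Minimizing over $\theta$ and averaging over $\zeta$, we get
\[
\Psi(Q',C_\tau)\ge\Psi(Q,C_\tau)-\tfrac12\tr((Q'-Q)C).
\]
By \eqref{eq:Cmono}, $\Psi(Q',C)\ge\Psi(Q',C_\tau)$. This proves the claim.

\emph{Step 3: $\E\widehat V\le v+c\tau m+o(m)$ for fixed $\tau$.} Apply Lemma \ref{lem:replace} with $P=R$ and
\[
\Gamma(Q')=(Q'+\tau I)^{-1}JC_\tau J(Q'+\tau I)^{-1},
\]
whose norm is at most $(b+1)/\tau^2$. Put
\[
T_k=(Q_k+\tau I)^{-1},\qquad u_k=\tfrac1m\tr(T_kJC_\tau J).
\]
We realize $\xi_k$ as $T_kJ\zeta_k/\sqrt m$, with $\zeta_k\sim\mathcal N(0,C_\tau)$ independent. Put $\zeta=m^{-1/2}\sum_k\zeta_k$. We bound $\min\{R+\sum_ke_k\}$ by its value at $\Theta=\Theta(\zeta)$, and treat the three terms of $e_k$ in turn.

First, use \eqref{eq:Flip}, and then \eqref{eq:prox} for the matrix $Q_k+\tau I$ with the trial point $d=-J\gamma$. Since $m\E[\gamma\gamma^\top]\preceq C_\tau$,
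\[
\E F_{Q_k}(\Theta)\le\E f(\Theta-J\gamma)+\tfrac12\E\,\gamma^\top JT_kJ\gamma+c\tau\le\E f(\Theta-J\gamma)+\tfrac12u_k+c\tau .
\]
Second, $\E[\zeta_k\mid\zeta]=\zeta/\sqrt m$, so \eqref{eq:ibp} gives $\E\ip{\xi_k}\Theta=u_k$. Third, $Q_k\preceq T_k^{-1}$ gives $\tr(Q_kC_k)/(2m)\le u_k/2$. The terms in $u_k$ cancel, and we find
\[
\E\widehat V\le\E R(\Theta)+m\E f(\Theta-J\gamma)+c\tau m+o(m).
\]

By \eqref{eq:fp} and \eqref{eq:prox},
\[
m\E f(\Theta-J\gamma)\le m\E f(\Theta-Q\gamma)+\tau m\E\rho_f^2\le m\E F_Q(\Theta)-\tfrac12\tr(QC)+c\tau m .
\]
By \eqref{eq:ibp},
\[
\E R(\Theta)+m\E F_Q(\Theta)=\Psi(Q,C_\tau)+\tr(JC_\tau)\le\Psi(Q,C_\tau)+\tr(QC)+\tau n .
\]
The last three displays prove Step 3. Its $o(m)$ term depends only on $K$, $r$ and $\tau$. Letting $\tau\to0$ slowly enough and using Step 2 proves the lemma.
\end{proof}

Lemma \ref{lem:upper} and \eqref{eq:lower} give $\E\widehat V=V+o(m)$. The bound \eqref{eq:varU} with $T=0$ gives $\Var\widehat V\le cm$, which proves part (a). The matrix $C$ of Lemma \ref{lem:upper} then satisfies $\min_{Q}\Phi(Q,C)\ge V-o(m)$. In the original units this is part (c).

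\subsection{The Law of the Estimator}

Let $(Q,C)$ be an $\eta$-solution, and write $\bar\theta=\theta_{Q,C}(h)$. For $Q'\in[0,2I]$ and a square-integrable function $\theta=\theta(h)$, put
\[
\mathcal I(Q',\theta)=\E\big[R(\theta)+mF_{Q'}(\theta)-\ip{C^{1/2}h}\theta\big]+\tfrac12\tr(Q'C).
\]
Its minimum is $v=\min_{Q'}\Phi(Q',C)\ge V-\eta m$, and $\mathcal I(Q,\bar\theta)\le v+\eta m$. The functional $\mathcal I-\E|\theta|^2/2$ is jointly convex. Evaluating $\mathcal I$ at the midpoint of $(Q',\theta)$ and $(Q,\bar\theta)$ therefore gives
\begin{equation}\label{eq:growth}
\mathcal I(Q',\theta)\ge V-2\eta m+\tfrac14\E|\theta-\bar\theta|^2 .
\end{equation}

Let $\psi$ be $1$-Lipschitz and $0<t\le2\sqrt m$. Define
\[
\psi_t(\theta)=\sup_u\{t\psi(u)-|\theta-u|^2/4\}.
\]
This function is $t$-Lipschitz, it lies between $t\psi$ and $t\psi+t^2$, and $\psi_t+|\cdot|^2/4$ is convex. The minimizer $p$ of $P=R+\psi_t$ satisfies $|p|^2/2\le t|p|$. Hence $P$ is $4$-admissible. Using $\widehat\theta$ as a trial point, and then \eqref{eq:lower} and \eqref{eq:growth}, we obtain
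\begin{align*}
\E\widehat V+t\E\psi(\widehat\theta)+t^2&\ge\E\min\Big\{P+\sum_if_i\Big\}\ge\inf_{Q',\theta}\big\{\mathcal I(Q',\theta)+t\E\psi(\theta)\big\}-o(m)\\
&\ge V-2\eta m+t\E\psi(\bar\theta)-t^2-o(m).
\end{align*}
The last step uses $x^2/4-tx\ge-t^2$. Since $\E\widehat V=V+o(m)$, there is a positive sequence $\epsilon'_m\to0$, independent of $\psi$ and $t$, such that
\[
\E\psi(\bar\theta)-\E\psi(\widehat\theta)\le2t+2(\eta+\epsilon'_m)m/t .
\]
Take $t=\sqrt{(\eta+\epsilon'_m)m}$. Kantorovich duality gives $W_1(\widehat\theta,\bar\theta)\le4\sqrt{(\eta+\epsilon'_m)m}$.

Finally, $\bar\theta$ is a $\sqrt b$-Lipschitz function of $h$, so $\Var\psi(\bar\theta)\le b$. An optimal coupling then gives
\[
\E|\psi(\widehat\theta)-\E\psi(\bar\theta)|\le W_1(\widehat\theta,\bar\theta)+\sqrt b .
\]
Dividing by $\sqrt{2rm}$ proves part (b) and completes the proof of Theorem \ref{thm:main}. \qed

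\section{Bounded Perturbations (Proof of Theorem \ref{thm:two})}

We return to the original units. For adversarial training,
\[
f^*(g)=\min\{\Lm^*(-p):\ g=-pa,\ p\in[0,1],\ a\in\conv A\}.
\]
Indeed, the pairs $(p,-pa)$ form a compact convex set, so the right side is closed and convex. Its conjugate is $\Lm(\mar_A(\cdot))=f$. Hence every point of $D_f$ has the form $-pa$, and
\begin{equation}\label{eq:atenv}
\M_f(\theta;Q)=\max_{p\in[0,1],\,a\in\conv A}\Big\{-p\ip a\theta-\Lm^*(-p)-\frac{p^2a^\top Qa}{2m}\Big\}.
\end{equation}

By \eqref{eq:conc} we have $\E|a_0|^2=O(m)$. Cauchy--Schwarz then gives
\begin{equation}\label{eq:conc2}
\sup_{\|B\|\le1}\E\sup_{a\in\conv A}|a^\top Ba-\tr(B\Sigma)|=o(m).
\end{equation}
Put $\kappa(Q)=\tr(Q\Sigma)/m$, and replace $a^\top Qa/m$ by $\kappa(Q)$ in \eqref{eq:atenv}. Uniformly in $\theta$ and in $Q\in[0,I/r]$, we get
\begin{equation}\label{eq:scalarenv}
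\E\M_f(\theta;Q)=\E\M_\Lm(\mar_A(\theta);\kappa(Q))+o(1).
\end{equation}
Thus $\Phi(Q,\beta^2\Sigma)$ is within $o(1)$ of the objective of \eqref{eq:two} at $(\kappa(Q),\beta)$. The range of $\kappa(Q)$ is $[0,\tr\Sigma/(rm)]$. So the value of \eqref{eq:two} is at most $V+o(1)$.

For the reverse inequality, take $C=\E[p^2aa^\top]$ from Theorem \ref{thm:main}(c), and put $\beta^2=\E p^2$. By \eqref{eq:conc2} and the duality of the operator and nuclear norms, $\|C-\beta^2\Sigma\|_{\rm nuc}=o(m)$. By \eqref{eq:Clip}, $\min_Q\Phi(Q,\beta^2\Sigma)\ge V-o(1)$. This proves the claim about the value.

It follows that if $(\kappa,\beta)$ solves \eqref{eq:two}, then $Q=(\kappa m/\tr\Sigma)I$ and $C=\beta^2\Sigma$ form an $o(1)$-solution of \eqref{eq:maxmin}. By \eqref{eq:scalarenv}, the two inner objectives differ uniformly by $o(1)$. They are strongly convex, so their minimizers differ by $o(1)$, uniformly in $h$. \qed

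\section{Translations (Proof of Theorem \ref{thm:shift})}

Write $v=yx$. We use the elementary inequality
\begin{equation}\label{eq:sob}
\sup_{|t|\le\varepsilon}|Y(t)|\le|Y(0)|+\int_{-\varepsilon}^\varepsilon|Y'(t)|\,dt .
\end{equation}
Applied to $Y(t)=\ip{S_tv}u$, it verifies Assumption \ref{ass:A}. Divide $[0,1]$ into $k$ equal bands. A \emph{step function} is a function constant on each band. We identify a real step function with the matrix that multiplies coordinate $j$ by its value at $\omega_j$. An error is \emph{negligible} if its upper limit as $n\to\infty$ tends to zero as $k\to\infty$.

\emph{Step 1: the matrices.} The vectors $pa$ in \eqref{eq:atenv} are exactly the vectors $T_\nu v$, where $T_\nu=\int S_t\,d\nu(t)$ and $p=\nu(\mathcal T)$. For any matrix $B$ we have $\E|v^\top Bv-\tr B|\le c\sqrt n\|B\|$. Apply \eqref{eq:sob} in both variables to $v^\top S_t^\top BS_{t'}v-\tr(S_t^\top BS_{t'})$, and integrate against $\nu\otimes\nu$. This gives
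\[
\sup_{\|B\|\le1}\E\sup_\nu\big|(T_\nu v)^\top B(T_\nu v)-\tr(BT_\nu T_\nu^\top)\big|\le c\sqrt n .
\]
The matrix $T_\nu T_\nu^\top$ multiplies coordinate $j$ by $|\hat\nu(\omega_j)|^2$. The function $|\hat\nu|^2$ takes values in $[0,1]$ and is $2\varepsilon$-Lipschitz. So this matrix is within $2\varepsilon/k$ of a step function in operator norm.

There are two consequences. First, the matrix of Theorem \ref{thm:main}(c) is within nuclear distance $c\sqrt n+cn/k$ of $\beta^2$, for a step function $0\le\beta\le1$. By \eqref{eq:Clip}, restricting \eqref{eq:maxmin} to such $C$ causes a negligible error. Second, let $q$ be the step function formed by the band averages of the diagonal of $Q$. Up to negligible errors, uniform in $\theta$ and $Q$, the quadratic term in \eqref{eq:atenv} may be replaced by $\int q|\hat\nu|^2/(2\delta)$, and $\tr(Q\beta^2)/(2m)$ by $\int q\beta^2/(2\delta)$.

\emph{Step 2: the inner minimum.} Given $\theta$, let the step functions $\mu$ and $\alpha$ be the mean and the standard deviation of $\sqrt N\theta_j$ on each band. Then
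\[
|\theta|^2=(1+O(k/N))\int(|\mu|^2+\alpha^2).
\]
The process $\ip{S_tv}\theta$ is Gaussian with covariance $\sum_j|\theta_j|^2\cos((t-t')\omega_j)$. In this process and in $X_{\mu,\alpha}$, round every frequency to the left end of its band, also in the argument of $\vartheta$. By \eqref{eq:sob} and the uniform continuity of $\vartheta$, rounding changes each process by a negligible multiple of $|\theta|$ in expected supremum norm. The rounded processes have the same law, apart from the factors $1+O(k/N)$ that come from the band sizes. So $\ip{S_\cdot v}\theta$ and $X_{\mu,\alpha}$ can be coupled within a negligible multiple of $|\theta|$.

Among vectors with given $(\mu,\alpha)$, the term $\ip{\beta h}\theta/\sqrt m$ is largest when the centered part of $\theta$ on each band points along the centered part of $h$. Call this vector $\theta_{\mu,\alpha}(h)$. The two centered parts have norms $(1+o(1))\alpha/\sqrt k$ and $(1+o(1))\sqrt{n/k}$, where the second error tends to zero in $L^2$. The constant parts contribute $O(|\theta|\sqrt{k/m})$ in $L^2$. Hence this term tends to $\int\alpha\beta/\sqrt\delta$.

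All the minimizers have norm at most $c(1+|h|/\sqrt m)$. With Step 1, it follows that $\Phi(Q,\beta^2)$ equals the infimum of $\mathcal J(\beta;q,\mu,\alpha)$ over step functions $\mu,\alpha$, up to a negligible error that is uniform in $Q$ and $\beta$.

\emph{Step 3: removing the bands.} Because of the ridge term, we may restrict $(\mu,\alpha)$ to a fixed ball of $L^2$. Let $\beta$ be a step function and $(q,\mu,\alpha)$ be arbitrary. Replace $q$ and $\mu$ by their band averages. Replace $\alpha$ by the step function that preserves the band averages of $|\mu|^2+\alpha^2$, which is at least the band average of $\alpha$. This does not increase the first integral in $\mathcal J$. By the rounding argument and the Lipschitz bound on $|\hat\nu|^2$, it changes the process and the second term of $\mathcal J$ negligibly. So, for step $\beta$, the infimum over step functions is negligibly above the full infimum.

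The full infimum is Lipschitz in $\beta\in L^2$, and the band averages of any $\beta$ converge to $\beta$ in $L^2$. Therefore $V\to V_\infty$, and Theorem \ref{thm:main}(a) gives the first claim.

\emph{Step 4: the test process.} Take an $\eta$-solution of the limit problem. Replace $\beta$ by its band averages, and $(q,\mu,\alpha)$ as in Step 3. This changes $X_{\mu,\alpha}$ negligibly. By Steps 1--3, the pair $(q,\beta^2)$ now solves \eqref{eq:maxmin} up to $\eta$ plus a negligible error. The vector $\theta_{\mu,\alpha}(h)$ attains the inner minimum in \eqref{eq:Phi}, in expectation, to the same accuracy. By strong convexity, its $L^2$ distance from $\theta_{q,\beta^2}(h)$ is at most $c\sqrt\eta$ plus a negligible error.

Apply Theorem \ref{thm:main}(b) to the $c$-Lipschitz function $\psi(\theta)=\E_v\chi(\ip{S_\cdot v}\theta)$. By Step 2, $\psi(\theta_{\mu,\alpha}(h))$ differs negligibly from $\E\chi(X_{\mu,\alpha})$. Letting $n\to\infty$ and then $k\to\infty$ proves the second claim. \qed

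\end{document}
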